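# The Dimension-free Minimax Rate for Sharp Stochastic Convex Functions is ½ log(1 + μ²/σ²) per Sample

Claude

*Autonomous unpublished manuscript*

## 1 Literature Review

| Algorithm | Problems | Noise bound | Samples |
|---|---|---|---|
| Restarts [2], with minibatches [1] | General | Second moment [2], Lipschitz [1] | $\mathcal O(\kappa^2\delta^{-2}\Lambda^3)$ |
| High-probability restarts [2, 3] | General | Second moment [2], Lipschitz [3] | $\mathcal O(\kappa^2\Lambda\log(\Lambda/\delta))$ |
| Truncated and proximal models [4, 5] | Easy† | Second moment | $\mathcal O(\kappa^2(\Lambda+\log\frac1\delta))$ |
| **Best possible (Theorem 1)** | Easy† | Variance or second moment | exactly $\lceil(\Lambda+\frac12\log\frac1\delta)/\mathsf C\rceil$ |
| **Best possible (Theorem 2)** | General | Variance, second moment or Lipschitz | $(1+o(1))\Lambda/\mathsf C$ as $\varepsilon\to0$, $\delta$ fixed |

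Table 1: Samples that reduce the distance to the solution set from $R_0$ to $\varepsilon$ with probability $1-\delta$, for convex losses and in the worst case over the dimension. Here $\mu$ is the sharpness, $\sigma^2$ and $L^2=\mu^2+\sigma^2$ bound the variance and the second moment of the subgradients, $\kappa=L/\mu$, $\Lambda=\log(R_0/\varepsilon)$ and $\mathsf C=\frac12\log(1+\mu^2/\sigma^2)$.

†: the sample functions share a minimizer.

The note [1] tunes the batchsizes, stage lengths and target accuracies of a restarted model-based method. The best sample complexity it reports is $\frac{128e^3}{81}\kappa^2\delta^{-2}\Lambda^3$. We determine how far this can be lowered, including the leading constant. The limit is $\Lambda/\mathsf C$, where $2\kappa^2-2\le1/\mathsf C\le2\kappa^2$.

With fewer samples, every algorithm fails with probability arbitrarily close to one in high enough dimension, even if it sees whole sample functions. Conversely, a minibatch stochastic proximal point (SPP) method succeeds with $(1+o(1))\Lambda/\mathsf C$ samples. It knows $\mu,\sigma,R_0$ and reuses a vanishing fraction of its samples. It does not need a shared or unique minimizer, the optimal value, or Lipschitz continuity.

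The closest lower bounds are those of Chadha, Cheng and Duchi [5]. They treat easy problems in terms of a growth constant different from $\mu/L$, and match the upper bounds up to numerical constants. Exact constants have recently been found for SGD on smooth convex problems [15], where the rates are sublinear. We know of no earlier exact constant for the sample complexity of general sharp problems.

Several ingredients come from elsewhere.

- The factor $1-\mu^2/L^2=e^{-2\mathsf C}$ is that of Polyak's deterministic method [6]. Our upper bound for easy problems follows its stochastic version [4, 5].
- Hiding the solution in the kernel of linear measurements, and making informative samples rare, are familiar devices for easy problems (compare [5]). The new point is the choice of measurements. Its analysis uses the Pauli bound on fermionic density matrices [8].
- A long proximal step on a sharp function is known to be a projection onto the solution set [2, Lemma 3.5]. We combine this with the reusable holdout of [9, 10].
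- The number $\mathsf C$ is Shannon's capacity of a Gaussian channel, which Schalkwijk and Kailath [7] attained by stochastic approximation. We use no coding theorem, and our hard problems have no Gaussian noise.

## 2 Preliminaries

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. The problem is

$$\min_{x\in\mathcal X}\quad f(x):=\mathbb E_\xi[f(x,\xi)],$$

with optimal value $f^*$ and solution set $\mathcal X^*\ne\emptyset$. We write $D(x)=\operatorname{dist}(x,\mathcal X^*)$. Logarithms without a base are natural.

**Assumption 1.** Samples are i.i.d. Each one reveals the function $f(\cdot,\xi)$, which may be stored.

**Assumption 2.** Each $f(\cdot,\xi):\mathbb R^d\to\mathbb R$ is convex, and each $f(x,\cdot)$ is integrable.

**Assumption 3.** We have $f(x)-f^*\ge\mu D(x)$ on $\mathcal X$, where $\mu>0$. A point $x_0\in\mathcal X$ with $D(x_0)\le R_0$ is given.

**Assumption 4.** Let $\sigma>0$ and $L^2=\mu^2+\sigma^2$. There is a measurable selection $G(x,\xi)\in\partial f(x,\xi)$ that satisfies one of the following conditions.

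- **(Var)** $\mathbb E\|G(x,\xi)-\mathbb EG(x,\xi)\|^2\le\sigma^2$ for all $x\in\mathbb R^d$.
- **(Mom)** $\mathbb E\|G(x,\xi)\|^2\le L^2$ for all $x\in\mathbb R^d$.
- **(Lip)** $\|G(x,\xi)\|\le L$ for all $x\in\mathbb R^d$ and all $\xi$.

Condition (Lip) implies (Mom). It is the setting of the sample complexity bounds in [1], which are derived for convex SPP. We read the accuracy assumption of [1] as comparing a model with its own sample function, as the treatment of SPP there requires.

A problem is *easy* if some point minimizes $f(\cdot,\xi)$ over $\mathcal X$ for almost every $\xi$. Every point of $\mathcal X^*$ then has this property.

An *algorithm* is any randomized measurable map from $n$ samples to a point $\hat x$. It knows $\mathcal X,x_0,\mu,\sigma,R_0,\varepsilon,\delta$, and it *fails* if $D(\hat x)>\varepsilon$. This covers every choice of model, stepsize, batchsize and restart schedule.

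Fix one of the three noise conditions, and let $0<\varepsilon<R_0$ and $0<\delta<1$. Let $N(\varepsilon,\delta)$ be the least $n$ such that, in every dimension, some algorithm fails with probability at most $\delta$ on every problem satisfying Assumptions 1–4. Define $N_{\rm easy}$ in the same way over easy problems. Finally, put

$$s=\frac{\mu^2}{\sigma^2},\qquad \mathsf C=\frac12\log(1+s),\qquad \rho=e^{-\mathsf C}=\sqrt{1-\frac{\mu^2}{L^2}},\qquad\Lambda=\log\frac{R_0}\varepsilon .$$

## 3 Convex Optimization

**Theorem 1** *Consider easy problems satisfying Assumptions 1–4.*

*(a) Under (Var) or (Mom), the supremum over $d$ of the minimax failure probability with $n$ samples equals $\min\{1,\rho^{2n}R_0^2/\varepsilon^2\}$. Moreover,*

$$N_{\rm easy}(\varepsilon,\delta)=\left\lceil\frac{\Lambda+\frac12\log(1/\delta)}{\mathsf C}\right\rceil .$$

*(b) Under (Lip), this supremum equals $1$ whenever $n<\Lambda/\mathsf C$.*

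**Theorem 2** *Let Assumptions 1–4 hold with any of the three noise conditions. Put $\ell=\log((3+\Lambda)/\delta)$ and $\theta=(\ell^3/\Lambda)^{1/7}$, and suppose that $(1+s)\theta\le1/10$. Then, for a universal constant $c$,*

$$\frac\Lambda{\mathsf C}\ \le\ N(\varepsilon,\delta)\ \le\ \big(1+c(1+s)\theta\big)\frac\Lambda{\mathsf C}.$$

*In particular, $N(\varepsilon,\delta)=(1+o(1))\Lambda/\mathsf C$ when $\Lambda\to\infty$, $\log(1/\delta)=o(\Lambda^{1/3})$ and $\mu/\sigma$ stays bounded.*

Section 3.1 proves the lower bounds. Sections 3.2 and 3.3 prove the upper bounds.

### 3.1 Lower Bound with Antisymmetric Measurements

We look for losses $\|A_\xi(x-x^*)\|$ such that the kernel of $A_\xi$ has relative codimension about $p$. Random coordinate projections keep a common kernel of relative dimension $(1-p)^n$, but their sharpness is only $p$. Projections onto generic subspaces have sharpness about $\sqrt p$, but their common kernel vanishes after about $1/p$ samples. The following measurements have both the large kernel and the large sharpness.

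Let $1\le k<M$ and $H=\bigwedge^k\mathbb R^M$. This Euclidean space has dimension $d=\binom Mk$, with orthonormal basis $e_I=e_{i_1}\wedge\dots\wedge e_{i_k}$ for $I=\{i_1<\dots<i_k\}$. For $\omega\in\mathbb R^M$, the contraction $\iota_\omega:H\to\bigwedge^{k-1}\mathbb R^M$ is the linear map

$$\iota_\omega(w_1\wedge\dots\wedge w_k)=\sum_{j=1}^k(-1)^{j-1}\langle\omega,w_j\rangle\,w_1\wedge\dots\wedge w_{j-1}\wedge w_{j+1}\wedge\dots\wedge w_k .$$

It is adjoint to $\omega\wedge\cdot$ and satisfies $\iota_\omega(\omega\wedge u)+\omega\wedge\iota_\omega u=\|\omega\|^2u$. Taking the inner product with $u$ gives

$$\|\iota_\omega u\|\le\|\omega\|\,\|u\|.\tag{1}$$

**Lemma 1** *Let $\omega$ be uniform on $\{\pm M^{-1/2}\}^M$ and put $p=\frac{k^2}{M(k+2)}$. Then $\mathbb E\|\iota_\omega u\|\ge\sqrt p\,\|u\|$ for every $u\in H$.*

**Proof** Let $\|u\|=1$ and $\Gamma_{ij}=\langle\iota_{e_i}u,\iota_{e_j}u\rangle$, so that $Y:=\|\iota_\omega u\|^2=\omega^\top\Gamma\omega$. By (1), $0\preceq\Gamma\preceq I$. Also $\operatorname{tr}\Gamma=\sum_i\sum_{I\ni i}u_I^2=k$. Therefore

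$$\mathbb EY=\frac kM,\qquad\operatorname{Var}Y=\frac2{M^2}\sum_{i\ne j}\Gamma_{ij}^2\le\frac{2\operatorname{tr}\Gamma^2}{M^2}\le\frac{2k}{M^2},$$

and $\mathbb EY^2\le k(k+2)/M^2$. Hölder's inequality gives $\mathbb EY\le(\mathbb E\sqrt Y)^{2/3}(\mathbb EY^2)^{1/3}$. Hence $(\mathbb E\sqrt Y)^2\ge(\mathbb EY)^3/\mathbb EY^2\ge p$. □

**Lemma 2** *Let $n<M-k$ and $d'=\binom{M-n}k$, and fix $\omega_1,\dots,\omega_n\in\mathbb R^M$. Let $x^*$ be uniform on the sphere of radius $R_0$ in $H$. If $\hat x$ is a function of $(\iota_{\omega_i}x^*)_{i\le n}$ and an independent seed, then for $0<\eta<1$,*

$$\mathbb P\Big(\|\hat x-x^*\|<(1-\eta)R_0\sqrt{d'/d}\Big)\le\frac3{\eta^2d'}.$$

**Proof** Choose a subspace $W$ of dimension $M-n$ orthogonal to all the $\omega_i$. Every $\iota_{\omega_i}$ vanishes on $V=\bigwedge^kW$, which has dimension $d'$. Let $z$ be the projection of $x^*$ onto $V$. Then $\hat x$ depends only on $x^*-z$ and the seed. Given these, the direction of $z$ is uniform in $V$.

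Let $e\in V$ be a unit vector whose span contains the projection of $\hat x$ onto $V$. Then

$$\|\hat x-x^*\|^2\ge\|z\|^2-\langle z,e\rangle^2 .$$

The ratio $\langle z,e\rangle^2/\|z\|^2$ has mean $1/d'$, so it exceeds $\eta$ with probability at most $1/(\eta d')$.

The variable $\|z\|^2/R_0^2$ has the $\mathrm{Beta}(\frac{d'}2,\frac{d-d'}2)$ law, and equals $1$ if $n=0$. Its mean is $d'/d$ and its variance is at most $\frac2{d'}(d'/d)^2$. By Chebyshev's inequality, it is below $(1-\eta)d'/d$ with probability at most $2/(\eta^2d')$.

Outside these two events, $\|\hat x-x^*\|^2\ge(1-\eta)^2R_0^2d'/d$. □

If $n$ is fixed, $M\to\infty$ and $k/M\to p_0\in(0,1)$, then

$$p\to p_0,\qquad d'\to\infty,\qquad\frac{d'}d=\prod_{i=0}^{n-1}\Big(1-\frac k{M-i}\Big)\to(1-p_0)^n.\tag{2}$$

In the next two proofs, $\mathcal X=H$, $x_0=0$, $\omega$ is as in Lemma 1, and $x^*$ is drawn as in Lemma 2. A lower bound on the failure probability averaged over $x^*$ also holds for some fixed $x^*$.

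**Proof of Theorem 1(b)** Put $p_0=\mu^2/L^2$ and $k=\lceil p_0M\rceil+2$, so that $p\ge(k-2)/M\ge p_0$. Take

$$f(x,\xi)=L\,\|\iota_\omega(x-x^*)\|.\tag{3}$$

This problem is easy. It satisfies (Lip) by (1), and it is $\mu$-sharp with $\mathcal X^*=\{x^*\}$ by Lemma 1. Each sample function is determined by $\omega$ and $\iota_\omega x^*$.

If $n<\Lambda/\mathsf C$, then $\varepsilon<R_0\rho^n=R_0(1-p_0)^{n/2}$. Condition on the $\omega_i$ and apply Lemma 2 with a small fixed $\eta$. By (2), the failure probability tends to $1$ as $M\to\infty$, uniformly over algorithms. □

**Proof of the lower bound in Theorem 1(a)** Fix $p_0\in(0,1-\rho^2]$ with $(1-p_0)^n>\varepsilon^2/R_0^2$. Put $k=\lfloor p_0M\rfloor$, so that $p\le p_0$. Define $q\in[0,1)$ by

$$(1-q)(1-p)=\rho^2,\qquad\text{that is,}\qquad q+(1-q)p=\mu^2/L^2.$$

Take

$$f(x,\xi)=\frac{L^2}\mu\cdot\begin{cases}\|x-x^*\|&\text{with probability }q,\\ \sqrt p\,\|\iota_\omega(x-x^*)\|&\text{with probability }1-q.\end{cases}$$

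This problem is easy. By Lemma 1 and (1),

$$f(x)\ge\frac{L^2}\mu\big(q+(1-q)p\big)\|x-x^*\|=\mu\|x-x^*\|,\qquad\mathbb E\|G(x,\xi)\|^2\le\frac{L^4}{\mu^2}\big(q+(1-q)p\big)=L^2.$$

For $x\ne x^*$, sharpness forces $\|\mathbb EG(x,\xi)\|\ge\mu$, so the variance is at most $\sigma^2$. At $x^*$ we select $G=0$. Thus both (Var) and (Mom) hold.

All $n$ samples are of the second kind with probability $(1-q)^n$. Given this event, Lemma 2 and (2) show that the failure probability tends to $1$, uniformly over algorithms. The supremum in the theorem is therefore at least

$$\lim_{M\to\infty}(1-q)^n=\frac{\rho^{2n}}{(1-p_0)^n}.$$

If $\rho^n>\varepsilon/R_0$, the choice $p_0=1-\rho^2$ gives $1$. Otherwise, letting $p_0\uparrow1-(\varepsilon/R_0)^{2/n}$ gives $\rho^{2n}R_0^2/\varepsilon^2$. □

Together, these two proofs give the lower bound of Theorem 2 under all three noise conditions.

**Remark 1** Polynomial dimension suffices up to a factor $1-\eta$. Fix $\mu/L$ and $\eta\in(0,1)$. Use (3) with $n=\lfloor(1-\eta)\Lambda/\mathsf C\rfloor$ and $M=an$, where $a$ is a large constant integer. For large $\Lambda$,

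$$d'/d\ge\big(1-\tfrac k{M-n}\big)^n\ge\rho^{2(1+\eta)n}.$$

By Lemma 2, the error is at least $\frac12R_0e^{-(1-\eta^2)\Lambda}>\varepsilon$ with probability tending to one. The dimension is $d\le2^{an}=(R_0/\varepsilon)^{\mathcal O(1)}$.

### 3.2 Proximal Step with Known Distance

From now on (Var) or (Mom) holds, which also covers (Lip). For a batch $S=(\xi_1,\dots,\xi_m)$, write $f_S=\frac1m\sum_if(\cdot,\xi_i)$. For $x\in\mathcal X$, let

$$\operatorname{prox}_{\gamma h}(x)=\arg\min_{z\in\mathcal X}\Big\{h(z)+\frac1{2\gamma}\|z-x\|^2\Big\},$$

with the convention that $\gamma=0$ returns $x$.

**Lemma 3** *For every $y$ and every $v\in\partial f(y)$, there is a measurable $g$ with $g(\xi)\in\partial f(y,\xi)$ almost surely and $\mathbb Eg=v$. It satisfies $\mathbb E\|g-v\|^2\le\sigma^2$ under (Var), and $\mathbb E\|g\|^2\le L^2$ under (Mom).*

**Proof** The variance and the second moment are convex continuous functionals on square-integrable random vectors. So the vectors $v$ that admit such a $g$ form a convex set. By [13, Theorem 25.6], $\partial f(y)$ is the convex hull of the compact set of limits $v=\lim\nabla f(y_j)$, where $y_j\to y$ are points of differentiability. It suffices to treat such a limit.

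The random vectors $G(y_j,\cdot)$ have means $\nabla f(y_j)$ and bounded second moments, so a subsequence converges weakly to some $g$. By Mazur's lemma, convex combinations of its tails converge to $g$ in mean square, and almost surely along a further subsequence. Hence $g$ has mean $v$ and obeys the required bound.

For each $\xi$, upper semicontinuity of the subdifferential gives $\operatorname{dist}(G(y_j,\xi),\partial f(y,\xi))\to0$. Since $\partial f(y,\xi)$ is closed and convex, it contains $g(\xi)$ almost surely. □

**Lemma 4** *Let $x\in\mathcal X$, $D=D(x)$ and $\gamma>0$. Put $y=\operatorname{prox}_{\gamma f}(x)$ and $x^+=\operatorname{prox}_{\gamma f_S}(x)$, where $S$ is a batch of size $m$. Then*

$$\min\{D,\gamma\mu\}\le\|x-y\|\le D,\qquad\mathbb E\|x^+-y\|\le\frac{\gamma L}{\sqrt m}.\tag{4}$$

*Let $\Phi(z)=f_S(z)+\frac1{2\gamma}\|z-x\|^2$ and $L_m^2=\mu^2+\sigma^2/m$. If $\gamma\mu\le D$, then also*

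$$\mathbb E\,\Phi(x^+)\ge f^*+\mu D-\frac\gamma2L_m^2,\tag{5}$$

$$\mathbb E\,D(x^+)^2\le D^2-2\gamma\mu D+\gamma^2L_m^2.\tag{6}$$

**Proof** By optimality of $y$, some $v\in\partial f(y)$ satisfies

$$\langle\gamma v+y-x,\,z-y\rangle\ge0\qquad\text{for all }z\in\mathcal X.\tag{7}$$

For $z\in\mathcal X^*$ this yields

$$\langle x-y,y-z\rangle\ge\gamma\langle v,y-z\rangle\ge\gamma(f(y)-f^*)\ge\gamma\mu D(y)\ge0 .$$

Taking $z$ nearest to $x$ gives $\|x-y\|\le D$. If $y\in\mathcal X^*$, then $\|x-y\|\ge D$. If not, taking $z$ nearest to $y$ gives $\|x-y\|\ge\gamma\mu$. This proves the first part of (4).

Setting $z=x$ in (7) gives $\gamma\|v\|\ge\|x-y\|$. In particular, $\|v\|\ge\mu$ whenever $\gamma\mu\le D$.

Take $g$ from Lemma 3 and put $\zeta=\frac1m\sum_ig(\xi_i)-v$. Then $v+\zeta\in\partial f_S(y)$ and $\mathbb E\|\zeta\|^2\le L^2/m$. If $\gamma\mu\le D$, we even have $\mathbb E\|\zeta\|^2\le\sigma^2/m$. Under (Mom) this is because $L^2-\|v\|^2\le\sigma^2$.

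For $z\in\mathcal X$, inequality (7) and the strong convexity of $\Phi$ give

$$\Phi(z)\ge\Phi(y)+\langle\zeta,z-y\rangle+\frac{\|z-y\|^2}{2\gamma},\tag{8}$$

$$\Phi(z)\ge\Phi(x^+)+\frac{\|z-x^+\|^2}{2\gamma}.\tag{9}$$

Adding (8) at $z=x^+$ to (9) at $z=y$ gives $\|x^+-y\|\le\gamma\|\zeta\|$, which completes (4).

Inequality (8) also gives $\Phi(x^+)\ge\Phi(y)-\frac\gamma2\|\zeta\|^2$. Moreover,

$$\mathbb E\,\Phi(y)\ge f^*+\mu(D-\|x-y\|)+\frac{\|x-y\|^2}{2\gamma}\ge f^*+\mu D-\frac{\gamma\mu^2}2 .$$

This proves (5). Finally, (9) at the solution $z$ nearest to $x$ gives $D(x^+)^2\le D^2+2\gamma(f_S(z)-\Phi(x^+))$. Taking expectations and using (5) proves (6). □

**Proof of the upper bound in Theorem 1(a)** Given $x$ and a new sample $\xi$, move to the projection $x'$ of $x$ onto $\arg\min_{\mathcal X}f(\cdot,\xi)$. This is SPP with infinite stepsize. Let $z$ be the solution nearest to $x$ and $D=D(x)$. Since the problem is easy, almost surely

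$$f(x',\xi)=f(z,\xi),\qquad D(x')^2\le D^2-\|x-x'\|^2.$$

If $D>0$, apply (5) with $m=1$ and $\gamma=\mu D/L^2$. Since $\Phi(x^+)\le\Phi(x')=f(z,\xi)+\|x-x'\|^2/(2\gamma)$, we get

$$\mathbb E\|x-x'\|^2\ge2\gamma\mu D-\gamma^2L^2=\frac{\mu^2}{L^2}D^2 .$$

Thus $\mathbb ED(x')^2\le\rho^2D^2$, which also holds when $D=0$. After $n$ steps, Markov's inequality bounds the failure probability by $\rho^{2n}R_0^2/\varepsilon^2$. This is at most $\delta$ exactly when $n\mathsf C\ge\Lambda+\frac12\log(1/\delta)$. □

### 3.3 Minibatching Strategy with Estimated Stepsize

For a general problem, (6) with $m=1$ and $\gamma=\mu D/L^2$ also gives the factor $\rho^2$. To approach this factor we must estimate $D(x_t)$ with vanishing relative error along the whole run. Doing so with fresh samples at every step would cost more than the steps themselves. We therefore use one small set of minibatches for all the estimates.

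For $x\in\mathcal X$, $r>0$ and a batch $Z$ of size $b$, define

$$\phi_{x,r}(Z)=\min\Big\{1,\ \frac1r\big\|x-\operatorname{prox}_{(r/\mu)f_Z}(x)\big\|\Big\}\in[0,1].$$

With $\gamma=r/\mu$, the first part of (4) gives $\min\{1,\|x-y\|/r\}=\min\{1,D(x)/r\}$. The second part then gives

$$\Big|\,\mathbb E\phi_{x,r}(Z)-\min\{1,D(x)/r\}\Big|\le\frac L{\mu\sqrt b}.\tag{10}$$

The next lemma is the standard guarantee for a reusable holdout, with explicit constants.

**Lemma 5** *Let $Q\ge1$ be an integer and $\alpha,\beta\in(0,1)$. Put*

$$h=\log\frac{36Q}{\alpha\beta},\qquad\nu^2=\frac{\alpha^2}{18h},\qquad B=\Big\lceil\frac{54\sqrt Q\,h}{\alpha^2}\Big\rceil .$$

*Let $Z_1,\dots,Z_B$ be i.i.d. Answer a $[0,1]$-valued query $\phi$ by $\frac1B\sum_i\phi(Z_i)$ plus independent $\mathcal N(0,\nu^2)$ noise, clipped to $[0,1]$. Suppose that each of $Q$ queries is chosen from the earlier answers and independent randomness. Then, with probability at least $1-\beta$, every answer is within $\alpha$ of the population mean of its query.*

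**Proof** We use two published results.

First, by Bun and Steinke [12], this interaction is $(\epsilon_0,\delta_0)$-differentially private for every $\delta_0\in(0,1)$, where

$$\epsilon_0=\varrho+2\sqrt{\varrho\log(1/\delta_0)},\qquad\varrho=\frac Q{2B^2\nu^2}.$$

Second, suppose that an $(\epsilon_0,\delta_0)$-private interaction has all its answers within $\alpha_0$ of the empirical means, except with probability $\beta_0$. By Jung et al. [11, Theorem 3.5], for any $c_0>0$ all answers are then within $\alpha_0+e^{\epsilon_0}-1+3c_0$ of the population means, except with probability $(\beta_0+\delta_0)/c_0$.

Take $\alpha_0=\alpha/3$, $c_0=\alpha/9$ and $\beta_0=\delta_0=\alpha\beta/18$. The probability that some noise term reaches $\alpha_0$ in absolute value is at most $2Qe^{-h}=\beta_0$. Also $\varrho\le\alpha^2/(324h)$ and $\log(1/\delta_0)\le h$. Hence $\epsilon_0\le\alpha/6$ and $e^{\epsilon_0}-1\le\alpha/3$. The total error is at most $\alpha$, except with probability $\beta$. □

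**The Algorithm**

Given $\theta\in(0,\frac1{10}]$, set

$$m=\Big\lceil\frac\theta s\Big\rceil,\qquad w=\frac{\mu^2}{L_m^2}=\frac{ms}{1+ms},\qquad\lambda=1-(1-2\theta)w,\qquad r_t=R_0\lambda^{t/2},$$

$$T=\Big\lceil\frac{2\Lambda+\log(3/\delta)}{\log(1/\lambda)}\Big\rceil,\qquad J=\Big\lceil\log_4\frac{3T}\delta\Big\rceil,\qquad\alpha=\frac{\sqrt\theta}8,\qquad b=\Big\lceil\frac{L^2}{\mu^2\alpha^2}\Big\rceil .$$

Take $B$ and $\nu$ from Lemma 5 with $Q=TJ$ and $\beta=\delta/3$. Draw and store $B$ batches of size $b$. Then, for $t=0,\dots,T-1$:

1. For $j=1,\dots,J$, let $a_{t,j}$ be the answer to the query $\phi_{x_t,2^jr_t}$, computed from the stored batches as in Lemma 5.
2. Set $\hat D_t=\max_j2^jr_t\,(a_{t,j}-2\alpha)_+$ and $\gamma_t=\mu\hat D_t/L_m^2$.
3. Draw a fresh batch $S_t$ of size $m$ and set $x_{t+1}=\operatorname{prox}_{\gamma_tf_{S_t}}(x_t)$.

The algorithm returns $x_T$ and draws $mT+bB$ samples.

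**Lemma 6** *The output satisfies $\mathbb P(D(x_T)>\varepsilon)\le\delta$.*

**Proof** Write $D_t=D(x_t)$. Let $A_t$ be the event that

$$\big|a_{i,j}-\min\{1,D_i/(2^jr_i)\}\big|\le2\alpha\qquad\text{for all }i\le t\text{ and }j\le J .$$

The iterates depend on the stored batches only through the answers. So Lemma 5 and (10) give $\mathbb P(A_{T-1})\ge1-\delta/3$. Put

$$E_t=A_t\cap\{D_i\le2^Jr_i\text{ for all }i\le t\},$$

and let $E_{-1}$ be the sure event.

On $E_t$, every term in the maximum defining $\hat D_t$ is at most $D_t$. Let $j\ge1$ be the least index with $2^jr_t\ge D_t$. Then $j\le J$ and $2^jr_t\le2\max\{r_t,D_t\}$, and the $j$-th term is at least $D_t-4\alpha2^jr_t$. Since $64\alpha^2=\theta$,

$$0\le\hat D_t\le D_t,\qquad(D_t-\hat D_t)^2\le\theta(r_t^2+D_t^2).$$

Let $\mathcal F_t$ be generated by the stored batches, the Gaussian noise and $S_0,\dots,S_{t-1}$. It determines $x_t$, $\gamma_t$ and $E_t$, and is independent of $S_t$. On $E_t$ we have $\gamma_t\mu=w\hat D_t\le D_t$. Hence (6), which is trivial when $\gamma_t=0$, gives

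$$\begin{aligned}\mathbb E[D_{t+1}^2\mid\mathcal F_t]&\le D_t^2-2w\hat D_tD_t+w\hat D_t^2\\&=(1-w)D_t^2+w(D_t-\hat D_t)^2\\&\le(1-w+\theta w)D_t^2+\theta wr_t^2 .\end{aligned}$$

Since $E_t\subseteq E_{t-1}$ and $\lambda=1-w+2\theta w$, induction shows that

$$\mathbb E\big[D_t^2\,\mathbb I\{E_{t-1}\}\big]\le r_t^2\qquad(0\le t\le T).\tag{11}$$

If $A_{T-1}$ holds but $E_{T-1}$ does not, there is a first $t<T$ with $D_t>2^Jr_t$, and $E_{t-1}$ holds for this $t$. By (11) and Markov's inequality, this has probability at most $T4^{-J}\le\delta/3$. In the same way,

$$\mathbb P(E_{T-1}\cap\{D_T>\varepsilon\})\le r_T^2/\varepsilon^2\le\delta/3 .$$

The three failure probabilities add up to at most $\delta$. □

**Choice of Parameters**

**Proof of the upper bound in Theorem 2** Run the algorithm with $\theta=(\ell^3/\Lambda)^{1/7}$. By Lemma 6, it remains to count samples. All implied constants below are universal. We will use

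$$1\le\ell\le\theta\Lambda,\qquad m\le\frac{1+s}s=\frac{L^2}{\mu^2}\le\frac{1+s}{2\mathsf C}.\tag{12}$$

*Fresh samples.* Since $(m-1)s\le\theta$, concavity of the logarithm gives

$$\log(1+ms)=\sum_{i=0}^{m-1}\log\Big(1+\frac s{1+is}\Big)\ge\frac{2m\mathsf C}{1+\theta}.$$

Using $u\le(1+u)\log(1+u)$ for $u\ge0$, and $1+ms\le2(1+s)$, we also have

$$\log(1+2\theta ms)\le2\theta ms\le4\theta(1+s)\log(1+ms).$$

As $\lambda=(1+2\theta ms)/(1+ms)$, it follows that $\log(1/\lambda)\ge2m\mathsf C\,(1-5\theta(1+s))$. With $(1+s)\theta\le1/10$ and (12), this gives

$$mT\le m+\big(1+10\theta(1+s)\big)\frac{\Lambda+\ell/2}{\mathsf C}\le\big(1+\mathcal O((1+s)\theta)\big)\frac\Lambda{\mathsf C}.$$

*Stored samples.* Since $ms\ge\theta$, we have $\log(1/\lambda)\ge(1-2\theta)w\ge\theta/2$. Thus $T=\mathcal O(\Lambda/\theta)$. Because $1/\theta\le\Lambda$, both $J$ and the logarithm $h$ of Lemma 5 are $\mathcal O(\ell)$. Therefore

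$$B=\mathcal O\big(\Lambda^{1/2}\ell^{3/2}\theta^{-3/2}\big)=\mathcal O(\theta^2\Lambda),\qquad b=\mathcal O\Big(\frac{L^2}{\mu^2\theta}\Big).$$

By (12), $bB=\mathcal O((1+s)\theta\Lambda/\mathsf C)$. Adding the two counts completes the proof. □

**Remark 2** The schedules in [1] aim at $D(x_T)\le R_0/g(T)$ for a growth function $g$. Suppose that a schedule draws $u(t)$ samples in stage $t$ and meets this target with a fixed positive probability on all Lipschitz problems, in all dimensions. Theorem 1(b) gives

$$\log g(T)\le\mathsf C\sum_{t<T}u(t).$$

So bounded $u$ allows at most linear convergence. The target $g(T)=2^{T^2}$ requires $T^2\log2/\mathsf C$ samples. By Theorem 2 this many also suffice asymptotically, whereas the schedule for this target in [1] draws at least $16^{T-1}$.

**Remark 3** Under (Lip), one subgradient per sample is not enough to attain $\mathsf C$. This follows from the classical argument for noisy bisection [14]. Put $a=\mu/L$. On $\mathbb R$, let $f(x,\xi)$ be $L|x-x^*|$ with probability $a$, and $Lx$ or $-Lx$ with probability $(1-a)/2$ each. Select subgradients in $\{\pm L\}$.

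A subgradient of a fresh sample is then the output of a binary symmetric channel with capacity

$$\mathsf I=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}\ <\ \sum_{j\ge1}\frac{a^{2j}}{2j}=\mathsf C .$$

Let $x^*$ be uniform on $\lceil R_0/\varepsilon\rceil$ equally spaced points from $-R_0$ to $R_0$, which are more than $2\varepsilon$ apart. By Fano's inequality, a method that sees only such subgradients needs $n\mathsf I\ge(1-\delta)\Lambda-\log2$, whatever its batchsizes and stepsizes. For fixed $\delta<1-\mathsf I/\mathsf C$ and small $\varepsilon$, minibatch SPP therefore uses strictly fewer samples. The ratio $\mathsf C/\mathsf I$ tends to $1$ as $\mu/L\to0$ and to infinity as $\mu/L\to1$.

**Remark 4** The lower bounds apply to every model computed from the samples, and to weakly convex classes, since these contain our instances. The matching upper bound is proved only for convex losses with exact proximal steps, and it counts samples rather than proximal evaluations. For problems that are not easy, we have not determined the second-order term of $N(\varepsilon,\delta)$, nor the leading constant outside the range $\log(1/\delta)=o(\Lambda^{1/3})$.

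---

[1] "Stochastic Model-based Algorithm can be Accelerated by Minibatching for Sharp Functions." Manuscript (September 2, 2021).

[2] Davis, D., D. Drusvyatskiy, and V. Charisopoulos. "Stochastic algorithms with geometric step decay converge linearly on sharp functions." *arXiv:1907.09547* (2019).

[3] Xu, Y., Q. Lin, and T. Yang. "Stochastic convex optimization: faster local growth implies faster global convergence." *ICML* (2017).

[4] Asi, H., and J. C. Duchi. "Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity." *SIAM Journal on Optimization* 29 (2019).

[5] Chadha, K., G. Cheng, and J. C. Duchi. "Accelerated, optimal, and parallel: some results on model-based stochastic optimization." *arXiv:2101.02696* (2021).

[6] Polyak, B. T. "Minimization of unsmooth functionals." *USSR Computational Mathematics and Mathematical Physics* 9 (1969).

[7] Schalkwijk, J. P. M., and T. Kailath. "A coding scheme for additive noise channels with feedback, I." *IEEE Transactions on Information Theory* 12 (1966).

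[8] Coleman, A. J. "Structure of fermion density matrices." *Reviews of Modern Physics* 35 (1963).

[9] Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. "The reusable holdout: preserving validity in adaptive data analysis." *Science* 349 (2015).

[10] Bassily, R., K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. "Algorithmic stability for adaptive data analysis." *STOC* (2016).

[11] Jung, C., K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. "A new analysis of differential privacy's generalization guarantees." *ITCS* (2020). Numbering as in arXiv:1909.03577.

[12] Bun, M., and T. Steinke. "Concentrated differential privacy: simplifications, extensions, and lower bounds." *TCC* (2016).

[13] Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

[14] Burnashev, M. V., and K. Sh. Zigangirov. "An interval estimation problem for controlled observations." *Problems of Information Transmission* 10 (1974).

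[15] Grimmer, B., and Q. Shen. "Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization." *arXiv:2610.42048* (2026).
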